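# QTIC: Quantile Tracking Using Interval Insensitive Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents QTIC, a deterministic online algorithm that forecasts $K$ quantiles of an arbitrary bounded sequence without letting them cross. We show that its cumulative calibration error stays bounded, and we bound its regret at each level separately. Over long horizons, every level that is not extremely close to 0 or 1 gets, up to constants, the best trade-off between calibration and regret that it could get alone. With matching lower bounds, we find that the minimax regret of deterministic forecasters under a calibration budget $D\ge 40\log_2(2K)$ is $\Theta(T/D+\sqrt{T\log K})$. We also show that the existing multi-level quantile tracker can suffer linear regret at an individual level.

## 1. Introduction

Quantile forecasts are a standard way to report uncertainty in machine learning. For example, a health agency may publish weekly forecasts of hospital admissions at levels from 0.01 to 0.99. The forecast at level $\alpha$ should cover the outcome in an $\alpha$ fraction of the weeks, and the forecasts should increase with the level. Since different users act on different levels, these two properties should not be bought by making any one level inaccurate.

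A single level is well understood (Gibbs & Candès, 2021). For outcomes in a unit range, the quantile tracker of Angelopoulos et al. (2023) with step size $1/b$ keeps the number of covered outcomes within $b+1$ of $\alpha T$. Its quantile loss exceeds that of the forecast it corrects by at most about $\alpha(1-\alpha)T/(2b)$. Separate trackers cross, however, and Ding et al. (2025) show that sorting their outputs can destroy calibration. They propose MultiQT, which is ordered and calibrated. For general base forecasts, their bound on the cumulative calibration error grows like $\sqrt T$ and polynomially in $K$. Their regret bound concerns the sum of the losses over the levels. Ochoa Rivera & Tewari (2026) obtain nested prediction sets through online optimization, and Liu et al. (2026) give a black-box reduction from regret to multi-level coverage. Game-theoretic methods (Gupta et al., 2022; Marx et al., 2024) handle many requirements together, with cumulative error bounds of order at least $\sqrt T$.

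To our knowledge, these works leave the following question open. *Can ordered forecasts give every level the calibration and the regret that it would have alone? If not, what is the price of the ordering?*

Our setting resembles ordinal ranking, where $K$ ordered thresholds also cut the line into $K+1$ ranks. The PRIL algorithm of Manwani (2018), which builds on Crammer & Singer (2001) and Antoniuk et al. (2016), has two features with analogues here. First, a score only has to lie in an interval, and the thresholds react only when an end of that interval is violated. Second, the update itself preserves the order of the thresholds, as one sees by checking adjacent pairs. The first idea resembles our treatment of counters of calibration error. The second idea has a parallel in our Lemma 1, and we use it in Theorem 6.

Our algorithm is called **QTIC** (quantile tracking using interval insensitive counters). It has one parameter $B$. Put $m=\min(\alpha,1-\alpha)$ and $b=\max(1,B\sqrt m)$. At all levels $\alpha$ and times $T$, it has

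$$\text{calibration error } O(b+\log 2K)\qquad\text{and}\qquad \text{regret } O(mT/b+b\log 2K).$$

This simultaneous guarantee is our main result. The ordering costs only additive terms that do not grow with $T$. We also prove lower bounds that determine the minimax regret up to constants.

Section 2 states the problem. Section 3 describes QTIC, and Section 3.2 analyzes it. Section 4 proves the lower bounds. Section 5 compares QTIC with MultiQT, and Section 6 concludes.

## 2. Quantile Forecasting using Ordered Thresholds

Let $\mathcal A\subset(0,1)$ be a set of $K$ levels. At trial $t$, the forecaster receives a *proposal* $z_t(\alpha)\in[0,1]$ for each $\alpha\in\mathcal A$. Proposals may come from any learners and may cross. The forecaster announces $q_t(\alpha)$, nondecreasing in $\alpha$, and then observes $y_t\in(0,1)$. The sequence of proposals and outcomes is arbitrary.

Define the coverage indicator and the cumulative *calibration error* by

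$$\chi_t(\alpha)=\mathbb I_{\{y_t\le q_t(\alpha)\}},\qquad g_t(\alpha)=\chi_t(\alpha)-\alpha,\qquad E_T(\alpha)=\sum_{t=1}^T g_t(\alpha).$$

The quantile loss is $\ell_\alpha(q,y)=(\mathbb I_{\{y\le q\}}-\alpha)(q-y)$. For a window $I$ of consecutive trials, the *regret at level $\alpha$* is

$$\mathrm{Reg}_I(\alpha)=\sum_{t\in I}\big[\ell_\alpha(q_t(\alpha),y_t)-\ell_\alpha(z_t(\alpha),y_t)\big].$$

We write $\mathrm{Reg}_T$ when $I=\{1,\dots,T\}$. Since the loss is convex,

$$\mathrm{Reg}_I(\alpha)\le\sum_{t\in I}g_t(\alpha)\big(q_t(\alpha)-z_t(\alpha)\big).\tag{1}$$

Checking the two possible values of $g=g_t(\alpha)$ gives

$$g^2=\alpha(1-\alpha)+(1-2\alpha)g,\qquad |g|=2\alpha(1-\alpha)+(1-2\alpha)g.\tag{2}$$

Throughout, $m_\alpha=\min(\alpha,1-\alpha)$ and $H=\lceil\log_2(K+1)\rceil$. The letter $C$ denotes absolute constants, which may change from line to line.

## 3. Quantile Tracking using Interval Insensitive Counters

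Let $B\ge2$ be a power of two, and let $h=2\log_2B$.

**The tree.** Start with the range $(0,1)$ at depth $0$. As long as a range $(l,r)$ of depth $d$ contains a level of $\mathcal A$, split it at a point $v$ into two ranges of depth $d+1$.

- If $d<h$, take $v$ to be the midpoint and call it *shallow*.
- If $d\ge h$, take $v$ to be a median element of $\mathcal A\cap(l,r)$ and call it *deep*.

The splitting points are the *nodes*. A node $v$ has flanks $l_v=l$ and $r_v=r$, and we set

$$p_v=\frac{v-l_v}{r_v-l_v},\qquad \tau_v=B\,2^{-d/2}.$$

Thus $\tau_v>1$ at shallow nodes and $\tau_v\le1$ at deep nodes. The node set $V$ contains $\mathcal A$ and has at most $K(h+1)$ elements. The algorithm keeps a threshold at every point of $\bar V=V\cup\{0,1\}$ and announces those in $\mathcal A$.

For $\alpha\in\mathcal A$, let $P(\alpha)=\{v\in V:l_v<\alpha<r_v\}$. This is the path from the root to the node $\alpha$. It contains at most $H$ deep nodes, because a median split at least halves the number of levels in a range.

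Let $\Lambda_v$ be the piecewise linear tent function that equals $1$ at $v$ and vanishes outside $(l_v,r_v)$. For $f:\bar V\to\mathbb R$, define

$$f[v]=f(v)-(1-p_v)f(l_v)-p_vf(r_v).$$

**The counters.** Node $v$ keeps a counter $c_v$, which is the sum of $\chi_t[v]$ over past trials. We treat $[-\tau_v,\tau_v]$ as an interval label for this counter. At each trial we compute *working levels* from the root down, starting with $a(0)=0$ and $a(1)=1$:

$$a(v)=\begin{cases}a(l_v)&\text{if } c_v>\tau_v,\\ a(r_v)&\text{if } c_v<-\tau_v,\\ (1-p_v)a(l_v)+p_va(r_v)&\text{otherwise.}\end{cases}\tag{3}$$

A node whose counter is inside its interval keeps its relative position. Otherwise it moves onto a flank. The forecast must inherit these ties, so we choose it from

$$Q=\big\{q:\bar V\to[0,1]\text{ nondecreasing}:\ q(0)=0,\ q(1)=1,\ q(v)=q(v')\text{ whenever }a(v)=a(v')\big\}.$$

**The allowances.** Replacing $\alpha$ by $a(\alpha)$ has a cost, which we account for with the linear functional

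$$A_\alpha(f)=-\sum_{v\in P(\alpha)\text{ shallow}}\Lambda_v(\alpha)\frac{c_v}{\tau_v}f[v]\;+\;\big(f(r_u)-f(l_u)\big).\tag{4}$$

Here $u$ is the node of depth $h$ in $P(\alpha)$. The last term is omitted if there is no such node. Finally, put

$$b_\alpha=\max(1,B\sqrt{m_\alpha}),\qquad \lambda_\alpha=\frac1{24\,b_\alpha},\qquad \varepsilon=B^{-2}.$$

---

**Algorithm 1: QTIC**

**Initialize** $c_v=0$ for $v\in V$ and $w_\alpha=1$ for $\alpha\in\mathcal A$.

**For** $t=1,2,\dots$

1. Receive $z_t$. Compute $a$, $Q$ and $A_\alpha$ from the current counters.
2. Forecast with a minimizer $q_t$ over $Q$ of
$$G(q)=\sum_{\alpha\in\mathcal A}\lambda_\alpha w_\alpha\Big[\tfrac12\big(q(\alpha)-z_t(\alpha)\big)^2-A_\alpha(q)\Big].$$
3. Observe $y_t$ and set $\chi_t(v)=\mathbb I_{\{y_t\le q_t(v)\}}$ for $v\in\bar V$.
4. Set $X_t(\alpha)=g_t(\alpha)\big(q_t(\alpha)-z_t(\alpha)\big)-A_\alpha(\chi_t)$.
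5. Update $w_\alpha\leftarrow(1-\varepsilon)w_\alpha\big(1+\lambda_\alpha X_t(\alpha)\big)+\varepsilon$ and $c_v\leftarrow c_v+\chi_t[v]$.

---

After tied coordinates are merged, step 2 minimizes a separable convex quadratic under a chain of inequalities. Pooling adjacent violators solves this problem (Best et al., 2000), so a trial takes $O(K\log B)$ arithmetic operations. When $\mathcal A=\{1/2\}$, QTIC is the quantile tracker with step size $1/B$, clipped to $[0,1]$.

Several ingredients are borrowed. Balancing counts on a dyadic tree is a standard device in discrepancy theory (see Dwivedi et al., 2019). Choosing an action that makes a weighted sum of violations nonpositive goes back to Blackwell (1956). The weight update is Prod (Cesa-Bianchi et al., 2007) with individual rates (Gaillard et al., 2014) and fixed share (Herbster & Warmuth, 1998).

### 3.1 QTIC with Base Forecasts

Ding et al. (2025) assume base forecasts $\mu_t(\alpha)$ with $|y_t-\mu_t(\alpha)|\le R$, and correct them by offsets. To cover this setting, we run a private tracker at each level:

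$$\theta_1=0,\qquad \theta_{t+1}=\theta_t-\eta\big(\mathbb I_{\{y_t\le\mu_t(\alpha)+\theta_t\}}-\alpha\big),\qquad \eta=R/b_\alpha.$$

Its forecast $\mu_t(\alpha)+\theta_t$ becomes the proposal at level $\alpha$. The open interval of radius $2R$ around any one base forecast contains $y_t$. We clip the proposals to its closure, rescale it to $(0,1)$, and run QTIC. Clipping cannot increase the loss of a proposal. Any other online quantile regression method can supply the proposals in the same way.

### 3.2 Analysis

We first check that the algorithm is well defined, and that moving the thresholds toward the outcome keeps them in order. Part (b) below is, for our set $Q$, the property that Ding et al. (2025) call inward flow.

**Lemma 1 (Order Preservation).** *For any values of the counters:*

*(a) The function $a$ is nondecreasing. Hence $a\in Q$, and $Q$ is nonempty and compact.*

*(b) Let $q\in Q$, $y\in(0,1)$ and $\chi(v)=\mathbb I_{\{y\le q(v)\}}$. Then $q+s(a-\chi)\in Q$ for all small enough $s>0$.*

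**Proof:** Apply (3) in order of depth. When $a(v)$ is assigned, the flanks of $v$ are adjacent among the points already treated, and $a(v)$ lies between their values. This proves (a).

For (b), note that $a-\chi$ vanishes at $0$ and $1$. Let $v<v'$ be adjacent in $\bar V$. There are two cases.

1. $\chi(v)=\chi(v')$. The gap $q(v')-q(v)$ changes by $s(a(v')-a(v))\ge0$. Every pair with $a(v)=a(v')$ falls in this case, because it has $q(v)=q(v')$. Its gap stays zero.
2. $\chi(v)=0$ and $\chi(v')=1$. Then $q(v)<y\le q(v')$. The gap is positive and shrinks by at most $s$.

So both the order and the ties are preserved for small $s$. ∎

The next lemma relates a level to the nodes on its path. Part (a) is the classical Faber–Schauder expansion.

**Lemma 2.** *Let $\alpha\in\mathcal A$, and let $f:\bar V\to[0,1]$ be nondecreasing with $f(0)=0$ and $f(1)=1$.*

*(a) $f(\alpha)-\alpha=\sum_{v\in P(\alpha)}\Lambda_v(\alpha)f[v]$.*

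*(b) If $P(\alpha)$ has a node $u$ of depth $h$, the total contribution of the deep nodes to this sum is at most $f(r_u)-f(l_u)$ in absolute value.*

*(c) $\sum_{v\in P(\alpha)\text{ shallow}}\Lambda_v(\alpha)\tau_v\le10B\sqrt{m_\alpha}$.*

**Proof:** For $v\in P(\alpha)$, let $\phi_v$ be the value at $\alpha$ of the chord of $f$ over $[l_v,r_v]$. At the root, $\phi_v=\alpha$. Replacing a chord by the two chords through $(v,f(v))$ adds the function $f[v]\Lambda_v$. Hence $\phi_v+\Lambda_v(\alpha)f[v]$ equals $\phi_{v'}$ if $v'$ is the next node of the path, and equals $f(\alpha)$ if $v=\alpha$. Summing along the path gives (a).

The deep terms sum to $f(\alpha)-\phi_u$. Both numbers lie in $[f(l_u),f(r_u)]$, which gives (b).

For a shallow node of depth $d$, we have $\Lambda_v(\alpha)\le\min(1,2^{d+1}m_\alpha)$. Define the real number $d_0$ by $2^{d_0+1}m_\alpha=1$. The sum in (c) is at most

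$$B\sum_{d\ge0}\min(1,2^{d-d_0})\,2^{-d/2}=B\sqrt{2m_\alpha}\sum_{d\ge0}2^{-|d-d_0|/2}\le\frac{2B\sqrt{2m_\alpha}}{1-2^{-1/2}}\le10B\sqrt{m_\alpha}.\qquad∎$$

We can now bound the calibration error.

**Theorem 1.** *The forecasts of QTIC never cross, and $|c_v|\le\tau_v+1$ at all times. For every $T$ and every $\alpha\in\mathcal A$,*

$$|E_T(\alpha)|\le20B\sqrt{m_\alpha}+2H.$$

**Proof:** The forecasts are ordered because $q_t\in Q$. A counter moves by at most $1$ in a trial. If $c_v>\tau_v$, then $a(v)=a(l_v)$. This forces $q_t(v)=q_t(l_v)$ and $\chi_t(v)=\chi_t(l_v)$, so $\chi_t[v]\le0$. In the same way, $c_v<-\tau_v$ implies $\chi_t[v]\ge0$. By induction, $|c_v|\le\tau_v+1$.

Summing Lemma 2(a) for $f=\chi_1,\dots,\chi_T$ gives

$$E_T(\alpha)=\sum_{v\in P(\alpha)}\Lambda_v(\alpha)c_v,$$

with the counters taken after trial $T$. Shallow nodes have $|c_v|\le2\tau_v$, so Lemma 2(c) bounds their contribution by $20B\sqrt{m_\alpha}$. Each of the at most $H$ deep nodes contributes at most $2$. ∎

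#### Regret Analysis

We first show that the total weight stays bounded.

**Lemma 3.** *At every trial, $|\lambda_\alpha X_t(\alpha)|\le1/2$ and $w_\alpha\ge\varepsilon$ for all $\alpha\in\mathcal A$. Moreover, $\sum_\alpha w_\alpha\le K$.*

**Proof:** Let $n_t(v)=\chi_t(r_v)-\chi_t(l_v)\in\{0,1\}$. A shallow node has $|\chi_t[v]|=n_t(v)/2$ and $|c_v|\le2\tau_v$. Thus

$$|X_t(\alpha)|\le|g_t(\alpha)|+\sum_{v\in P(\alpha)\text{ shallow}}\Lambda_v(\alpha)n_t(v)+n_t(u).\tag{5}$$

Since $\tau_v>1$ at shallow nodes, Lemma 2(c) bounds the right side by $2+10B\sqrt{m_\alpha}\le12b_\alpha$. This gives the first claim, and the second follows from the update.

Rule (3) gives $a[v]=0$ when $|c_v|\le\tau_v$. Otherwise $c_v\,a[v]\le0$ and $|c_v|>\tau_v$. In both cases $|a[v]|\le-(c_v/\tau_v)a[v]$. Applying Lemma 2(a) and (b) to $f=a$, we obtain

$$|a(\alpha)-\alpha|\le A_\alpha(a).\tag{6}$$

By Lemma 1(b), $a-\chi_t$ is a feasible direction at the minimizer $q_t$. The derivative of $G$ in this direction is therefore nonnegative. As $A_\alpha$ is linear, this means

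$$\sum_\alpha\lambda_\alpha w_\alpha\Big[\big(\chi_t(\alpha)-a(\alpha)\big)\big(q_t(\alpha)-z_t(\alpha)\big)+A_\alpha(a)-A_\alpha(\chi_t)\Big]\le0.$$

By (6), $A_\alpha(a)\ge(a(\alpha)-\alpha)(q_t(\alpha)-z_t(\alpha))$. So each bracket is at least $X_t(\alpha)$, and $\sum_\alpha\lambda_\alpha w_\alpha X_t(\alpha)\le0$. The new total weight is at most $(1-\varepsilon)\sum_\alpha w_\alpha+\varepsilon K$. The last claim follows by induction. ∎

**Theorem 2.** *For every $T$ and every $\alpha\in\mathcal A$, QTIC satisfies*

$$\mathrm{Reg}_T(\alpha)\le C\Big(\frac{m_\alpha T}{b_\alpha}+b_\alpha\ln(2K)\Big).$$

*On any window $I$ of $L$ trials, $\mathrm{Reg}_I(\alpha)\le C\big(m_\alpha L/b_\alpha+b_\alpha\ln(KB)\big)$.*

**Proof:** Fix $\alpha$ and drop it from the notation. Fix a window $I$ of length $L$. By Theorem 1,

$$\Big|\sum_{t\in I}g_t\Big|\le40b+4H.\tag{7}$$

If $B\sqrt m<1$, then $b=1$. In this case (1), (2) and (7) give $\mathrm{Reg}_I\le\sum_{t\in I}|g_t|\le2mL+40+4H$, which suffices. So assume $b=B\sqrt m\ge1$, and note that $b/B^2=m/b$.

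Write $A_t$ for the functional (4) at trial $t$. By (1),

$$\mathrm{Reg}_I\le\sum_{t\in I}A_t(\chi_t)+\sum_{t\in I}X_t.\tag{8}$$

For $d\le h$, let $v_d$ be the node of depth $d$ in $P(\alpha)$. Put $\Lambda_d=\Lambda_{v_d}(\alpha)$, $\tau_d=B2^{-d/2}$ and $N_d=\sum_{t\in I}n_t(v_d)$. Terms for depths that the path does not reach are omitted below. We use repeatedly that $\tau_d\ge\tau_h=1$ and $\sum_{d<h}\Lambda_d\tau_d\le10b$.

*Step 1: the number of visits.* For $d<h$, we have $n_t(v_{d+1})=n_t(v_d)/2\pm\chi_t[v_d]$, with a sign that does not depend on $t$. The sum of $\chi_t[v_d]$ over $I$ is the change in a counter, which is at most $4\tau_d$ in absolute value. Hence $N_0=L$ and $N_{d+1}\le N_d/2+4\tau_d$. Since $14\tau_d\le20\tau_{d+1}$, induction gives

$$N_d\le2^{-d}L+20\tau_d=\frac{\tau_d^2L}{B^2}+20\tau_d\qquad(d\le h).\tag{9}$$

*Step 2: the allowances.* Let $c_t$ be the counter of a shallow node $v_d$ before trial $t$. Then

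$$-c_t\,\chi_t[v_d]=\tfrac12\big(c_t^2-c_{t+1}^2\big)+\tfrac18n_t(v_d).$$

The sum of this over $I$ is at most $2\tau_d^2+N_d/8$. Using (9),

$$\begin{aligned}\sum_{t\in I}A_t(\chi_t)&\le\sum_{d<h}\Lambda_d\Big(2\tau_d+\frac{N_d}{8\tau_d}\Big)+N_h\\&\le10b\Big(\frac92+\frac{L}{8B^2}\Big)+\frac L{B^2}+20\ \le\ \frac{3mL}b+65b.\end{aligned}\tag{10}$$

*Step 3: the second moment.* By (9), $\sqrt{N_d}\le\tau_d(\sqrt L/B+5)$. By (2) and (7), $\sum_{t\in I}g_t^2\le mL+40b+4H$. Minkowski's inequality applied to (5) gives

$$\Big(\sum_{t\in I}X_t^2\Big)^{1/2}\le\sqrt{mL+40b+4H}+(10b+1)\Big(\frac{\sqrt L}B+5\Big).$$

Since $b/B=\sqrt m$, it follows that $\sum_{t\in I}X_t^2\le C(mL+b^2+H)$.

*Step 4: the weight.* Let $w$ be the weight of $\alpha$ at the start of $I$. By Lemma 3, its weight at the end is at most $K$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\ln(1-\varepsilon)\ge-2\varepsilon$. These give

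$$\ln K\ge\ln w-2\varepsilon L+\lambda\sum_{t\in I}X_t-\lambda^2\sum_{t\in I}X_t^2.$$

Substituting $\lambda=1/(24b)$, $\varepsilon=B^{-2}$ and the bound of Step 3, we get

$$\sum_{t\in I}X_t\le24b\ln\frac Kw+C\Big(\frac{mL}b+b+H\Big).\tag{11}$$

We have $w=1$ if $I$ starts at the first trial, and $w\ge B^{-2}$ in general. Combining (8), (10) and (11) proves both claims. ∎

The guarantee carries over to the best offset in hindsight, chosen separately at each level.

**Corollary 1.** *In the setting of Section 3.1, Theorem 1 holds unchanged. For all $T$, $\alpha\in\mathcal A$ and $\theta\in\mathbb R$,*

$$\sum_{t=1}^T\big[\ell_\alpha(q_t(\alpha),y_t)-\ell_\alpha(\mu_t(\alpha)+\theta,y_t)\big]\le CR\Big(\frac{m_\alpha T}{b_\alpha}+b_\alpha\ln(2K)\Big).$$

**Proof:** Clipping $\theta$ to $[-R,R]$ cannot increase its loss, so assume $|\theta|\le R$. Let $\tilde g_t$ be the subgradients used by the private tracker. Its offset moves down when above $R$ and up when below $-R$. Hence $|\theta_t|\le R+\eta$ and $|\sum_t\tilde g_t|\le b_\alpha+1$.

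The standard bound for online gradient descent (Zinkevich, 2003), together with (2), bounds the regret of the private tracker by

$$\frac{\theta^2}{2\eta}+\frac\eta2\sum_t\tilde g_t^2\le\frac{Rb_\alpha}2+\frac R{2b_\alpha}(m_\alpha T+b_\alpha+1).$$

It remains to add the bound of Theorem 2, multiplied by the scale $4R$. ∎

## 4. Lower Bounds

In this section, we show that the regret of QTIC cannot be improved in order. We begin with the cost of calibration, which is present even for one level.

**Theorem 3.** *Let $b\ge1$. Suppose a deterministic forecaster keeps $|E_t(\alpha)|\le b$ for all $t\le T$ on every sequence. Then on some sequence,*

$$\mathrm{Reg}_T(\alpha)\ge\frac{\alpha(1-\alpha)T}{8b}-\frac b4.$$

**Proof:** Let all proposals equal $1/2$, and put $\rho_t=1/2-E_{t-1}/(4b)\in[1/4,3/4]$. Choose $y_t=1/5$ if $q_t\ge\rho_t$, and $y_t=4/5$ otherwise. The forecast and the proposal lie on the same side of $y_t$. So the regret of the trial is

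$$g_t(q_t-1/2)\ge g_t(\rho_t-1/2)=\frac{g_t^2+E_{t-1}^2-E_t^2}{8b}.$$

Summing and using (2) gives $\mathrm{Reg}_T\ge\big(\alpha(1-\alpha)T-b-b^2\big)/(8b)$, which implies the claim. ∎

Consider any level with $m_\alpha\ge(H/B)^2$. Theorem 1 bounds its calibration error by $22b_\alpha$. Once $T\ge CB^2\ln(2K)$, the upper bound of Theorem 2 and the lower bound of Theorem 3 for $b=22b_\alpha$ are both of order $m_\alpha T/b_\alpha$. Thus QTIC is optimal up to constants at all these levels at once, even against forecasters that serve only one level.

Next we find the cost of the ordering. This bound assumes nothing about calibration.

**Theorem 4.** *Let $K\ge2$, $k=\lceil\frac14\log_{10}K\rceil$ and $T\ge k$. Suppose all levels lie within $1/(1000T)$ of $1/2$. For every deterministic forecaster with ordered forecasts, there is a sequence on which*

$$\max_{\alpha\in\mathcal A}\mathrm{Reg}_T(\alpha)\ge\frac1{300}\sqrt{kT/2}.$$

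**Proof:** We play $k$ phases of $L=\lfloor T/k\rfloor$ trials, with outcomes and proposals in $\{1/4,3/4\}$. Clipping the forecasts to $[1/4,3/4]$ preserves their order and does not increase their loss, so assume they lie there.

Put $\sigma_t=1$ if $y_t=1/4$ and $\sigma_t=-1$ otherwise. Put $x_t(\alpha)=2(q_t(\alpha)-z_t(\alpha))\in[-1,1]$. The regret of a trial at level $\alpha$ is

$$\Big(\frac{\sigma_t}2+\frac12-\alpha\Big)\frac{x_t(\alpha)}2\ge\frac{\sigma_tx_t(\alpha)}4-\frac1{2000T}.\tag{12}$$

We maintain a set of surviving levels, initially $\mathcal A$. Suppose a phase begins with $s\ge2$ survivors. Form $\lfloor s/2\rfloor$ disjoint pairs $\alpha<\alpha'$ of survivors. Throughout the phase, propose $z_t(\alpha)=3/4$ and $z_t(\alpha')=1/4$ in each pair, and $1/4$ at all other levels. The ordering forces $x_t(\alpha')-x_t(\alpha)\ge1$, so

$$x_t(\alpha)^2+x_t(\alpha')^2\ge1/2.$$

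Draw the signs of this phase independently and uniformly. Let $M(\alpha)$ be the sum of $\sigma_tx_t(\alpha)$ over the phase. Since $x_t$ depends only on earlier signs, $\mathbb EM=0$ and $\mathbb EM^2=\mathbb E\sum_tx_t^2\le L$. The $j$th trial increases the fourth moment by at most $6(j-1)+1$, so $\mathbb EM^4\le3L^2$.

One member of each pair has $\mathbb EM^2\ge L/4$. For that member, Hölder's inequality gives

$$\mathbb E\max(M,0)=\tfrac12\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{2(\mathbb EM^4)^{1/2}}\ge\frac{\sqrt L}{28}.$$

By the Cauchy–Schwarz inequality, the left side is at most $\sqrt L/56+\sqrt{L\Pr(M\ge\sqrt L/56)}$. Hence $\Pr(M\ge\sqrt L/56)\ge56^{-2}$.

Therefore, for some choice of signs, at least $\lfloor s/2\rfloor/56^2\ge s/10^4$ survivors have $M\ge\sqrt L/56$. Fix these signs and keep only those survivors.

Since $K>10^{4(k-1)}$, all $k$ phases begin with at least two survivors, and one level survives the last phase. In any remaining trials, let the outcome and all proposals equal $1/4$, so that regret cannot decrease. By (12), the surviving level has regret at least

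$$\frac{k\sqrt L}{224}-\frac1{2000}\ge\frac{k\sqrt L}{300}.$$

Finally, $L\ge T/(2k)$. ∎

We now combine the bounds. Call a deterministic forecaster *$D$-calibrated* if, on every sequence, its forecasts are ordered and $|E_t(\alpha)|\le D$ for all $t\le T$ and $\alpha\in\mathcal A$. Define

$$\mathcal V(T,K,D)=\sup_{|\mathcal A|=K}\ \inf_{D\text{-calibrated forecasters}}\ \sup_{\text{sequences}}\ \max_{\alpha\in\mathcal A}\mathrm{Reg}_T(\alpha).$$

**Theorem 5.** *For $K\ge2$, $T\ge4\log_2(2K)$ and $D\ge40\log_2(2K)$,*

$$\mathcal V(T,K,D)=\Theta\Big(\frac TD+\sqrt{T\log K}\Big),$$

*with absolute constants.*

**Proof:** Run QTIC with the largest power of two $B$ that is at most $\min\{D/40,\sqrt{T/\log_2(2K)}\}$. The assumptions give $B\ge2$. By Theorem 1, the calibration error is at most $20B+2H\le D$. Since $b_\alpha\le B$ and $m_\alpha/b_\alpha\le1/B$, Theorem 2 bounds the regret by $C(T/B+B\ln(2K))$. This has the required order.

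For the lower bound, take levels as in Theorem 4, one of them equal to $1/2$. That theorem gives the term $\sqrt{T\log K}$. If $D\le\sqrt T/4$, Theorem 3 gives regret at least $T/(64D)$. Otherwise $T/D\le4\sqrt T$, and Theorem 4 already accounts for this term. ∎

A condition of the form $D=\Omega(\log K)$ is needed, for a classical reason. Schmidt (1972) proved that for an absolute constant $\kappa>0$, any points $\xi_1,\dots,\xi_N\in[0,1)$ satisfy

$$\max_{n\le N}\ \sup_{x\in[0,1]}\big|\#\{t\le n:\xi_t<x\}-nx\big|\ge\kappa\ln N.$$

Take the levels $i/(K+1)$ and $N=K+1\le T$. Let $(K+1)\xi_t$ be the number of uncovered levels at trial $t$. For ordered forecasts, $\chi_t(\alpha)=\mathbb I_{\{\xi_t<\alpha\}}$. Rounding $x$ up to a multiple of $1/(K+1)$ leaves the count unchanged and changes $nx$ by at most $1$. Hence $D\ge\kappa\ln(K+1)-1$.

## 5. Comparison With MultiQT

We now examine the algorithm of Ding et al. (2025). Write the levels as $\alpha_1<\dots<\alpha_K$ and assume $|y_t-\mu_{t,i}|\le R$ for all $t$ and $i$. Starting from $\theta_1=0$, MultiQT forecasts with the Euclidean projection $q_t$ of $\mu_t+\theta_t$ onto the ordered vectors. It then updates

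$$\theta_{t+1,i}=\theta_{t,i}-\eta\,g_t(\alpha_i).$$

The adjacent-pair argument of Manwani (2018, Lemma 1) shows that these offsets are ordered up to a bounded slack. This improves the calibration bound of MultiQT from order $\sqrt T$ to a constant, although one that is linear in $K$.

**Theorem 6.** *For arbitrary base forecasts, MultiQT satisfies $|E_T(\alpha_i)|\le K(2R/\eta+1)$ for all $T$ and $i$.*

**Proof:** Put $\alpha_0=0$, $\alpha_{K+1}=1$ and $\theta_{t,0}=\theta_{t,K+1}=0$. Let $\delta_j=\theta_{t,j}-\theta_{t,j+1}$ for $0\le j\le K$. Suppose exactly the first $J$ levels are uncovered at trial $t$. Then $\delta_j$ changes by $\eta\big(\mathbb I_{\{j=J\}}-(\alpha_{j+1}-\alpha_j)\big)$. There are two cases.

1. $j\ne J$. Then $\delta_j$ decreases.
2. $j=J$. If $J\ge1$, then $q_{t,J}$ can be raised slightly without breaking the order. Optimality of the projection gives $\mu_{t,J}+\theta_{t,J}\le q_{t,J}<y_t$, so $\theta_{t,J}\le R$. Similarly, $\theta_{t,J+1}\ge-R$ if $J<K$. Both inequalities also hold at the artificial endpoints. Thus $\delta_J\le2R$ before the update.

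By induction, $\delta_j\le2R+\eta$ at all times. Since $\theta_{t,i}=\sum_{j\ge i}\delta_j$ and $-\theta_{t,i}=\sum_{j<i}\delta_j$, we get $|\theta_{t,i}|\le K(2R+\eta)$. The claim follows from $E_T(\alpha_i)=-\theta_{T+1,i}/\eta$. ∎

On the other hand, no analysis of MultiQT can give a guarantee like Corollary 1.

**Theorem 7.** *Let $\mathcal A=\{1/3,2/3\}$, $R=1$ and $0<\eta\le1/4$. There is a sequence with ordered base forecasts on which the loss of MultiQT at level $2/3$ exceeds that of its base forecast by at least $T/36-C/\eta$.*

**Proof:** Begin with $\lceil3/(4\eta)\rceil$ trials with base $(-1/2,1/2)$ and outcome $0$. Each adds $(\eta/3,-\eta/3)$ to the offsets. They end at $(s,-s)$ with $1/4\le s<1/4+\eta/3$. Then repeat the following three trials.

| Base | Outcome | Offsets before the trial | Covered levels | Regret at level $2/3$ |
|---|---|---|---|---|
| $(0,0)$ | $-1$ | $(s,\ -s)$ | both | $0$ |
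| $(-\frac12,\frac12)$ | $0$ | $(s-\frac{2\eta}3,\ -s-\frac\eta3)$ | upper | $-\frac13(s+\frac\eta3)$ |
| $(-\frac12,\frac12)$ | $\frac12$ | $(s-\frac\eta3,\ -s-\frac{2\eta}3)$ | neither | $\frac23(s+\frac{2\eta}3)$ |

In the first trial, the projection gives $(0,0)$. In the other two, $\mu_t+\theta_t$ is already ordered, because $s+\eta/3<1/2$. After the third trial, the offsets are again $(s,-s)$. Each cycle adds $(s+\eta)/3\ge1/12$ to the regret. The initial trials and an incomplete last cycle change the total by at most $C/\eta$. ∎

## 6. Conclusions

We introduced QTIC, which produces ordered quantile forecasts with bounded calibration error and a separate regret guarantee at every level. Relative to forecasting each level alone, it pays only additive terms that are logarithmic in $K$ and independent of the horizon. Matching lower bounds give the minimax regret $\Theta(T/D+\sqrt{T\log K})$.

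Our lower bounds on regret are for deterministic forecasters. The term $\sqrt{T\log K}$ is proved using closely spaced levels and crossing proposals, so it may be improvable for well separated levels or ordered proposals. The algorithm also needs a known range for each outcome, and we have not evaluated it experimentally.
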